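# The largest pre-test threshold compatible with dominating least squares in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pre-test estimator in a linear Gaussian regression model with known noise covariance is zero whenever the chi-square statistic is at most a threshold $c$. We determine how large $c$ can be if the estimator is to dominate least squares (LS), with no restriction on its form above the threshold. The results are asymptotic. They assume that the number of parameters $m$ and the effective dimension $d$ satisfy $d/\sqrt m\to\infty$. The largest threshold is then $m+d+\sqrt{(2m+4d)(\log(d^2/m)+O(1))}$, whereas the classical sufficient condition allows $2(d-2)$. For an identity model matrix and white noise we find it up to an additive $o(1)$. In that case the iterated minimum mean-squared error estimator of Eldar and Chernoi, with its threshold 4 replaced by $c$, comes within $(3+o(1))/\log m$ of the limit over all estimators.

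*Keywords:* Pre-test estimators; Dominating estimators; Lower bounds; Effective dimension; Non-central chi-square distribution

## 1. Introduction

The least-squares (LS) method is the usual way to estimate a deterministic vector $\boldsymbol\beta\in\mathbb R^m$ from Gaussian observations $\mathbf y=\mathbf X\boldsymbol\beta+\mathbf e$. An estimator dominates LS if its mean-squared error (MSE) is nowhere larger and somewhere smaller. Stein (1956) showed that such estimators exist for $m\ge3$. A different way to improve on LS is to test the hypothesis $\boldsymbol\beta=\mathbf 0$, and to report $\mathbf 0$ when the chi-square statistic $a$ is at most a threshold $c$. The two aims conflict. A stringent test needs a large $c$, which leads to large errors for the vectors that the test misses.

The classical results reconcile them for small thresholds. The conditions of Baranchik (1964) and Efron and Morris (1976) for white noise, and of Bock (1975) in general, concern shrinkage factors $1-h(a)/a$ with $h\le2(d-2)$, where $d$ is the effective dimension. Such a factor can vanish only for $a\le2(d-2)$. The coordinatewise thresholding rules of Zhou and Hwang (2005) and Maruyama (2014) do not vanish on larger balls. Sclove et al. (1972) improve on the conventional pre-test estimator for any $c$ by applying James–Stein shrinkage after rejection, but the result need not dominate LS.

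Eldar and Chernoi (2008) obtained a discontinuous rule by iterating the linear minimum MSE solution. Their iterated minimum MSE (IMMSE) estimator is zero for $a\le4$, jumps there to one half of LS, and dominates LS for $d\ge4$. The same shrinkage function arises in iterated ridge regression (Hemmerle, 1975) and in matrix denoising (Josse and Wager, 2016). Eldar and Chernoi end by asking whether a better threshold than 4 can be chosen.

We determine how far the threshold can be raised without losing domination when $d/\sqrt m\to\infty$, both for the IMMSE and for arbitrary estimators. We know of no earlier determination of either limit. For $\mathbf X=\mathbf I$ and white noise, both are $2m+(1+o(1))\sqrt{6m\log m}$, and their difference tends to zero. The explanation is the height of the jump. The critical vectors have $\|\boldsymbol\beta\|^2\approx m$, and for them the best estimate after rejection is almost exactly one half of LS.

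Section 2 formulates the problem. In Section 3 we locate the threshold at which the IMMSE stops dominating LS. Section 4 proves lower bounds on the MSE of arbitrary estimators and shows how the answer depends on the spectrum of the model. Special cases are worked out in Section 5.

Vectors and matrices are written in boldface, and a prime on them denotes transposition. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. We write $\chi^2_{p,\lambda}$ for the law of $\|\mathbf v\|^2$ when $\mathbf v\sim\mathcal N(\boldsymbol\theta,\mathbf I_p)$ and $\|\boldsymbol\theta\|^2=\lambda$, and $f_{p,\lambda}$ for its density. Our $\lambda$ is twice that of Eldar and Chernoi. Finally, $E\{Z;A\}$ is the expectation of $Z$ times the indicator of $A$.

## 2. Pre-test estimators and their thresholds

Consider the model
$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf e,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\mathbf C),\tag{1}$$
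where $\mathbf X$ is known with full column rank $m$, and $\mathbf C$ is known and positive definite. The LS estimate $\hat{\boldsymbol\beta}_{\rm LS}$ has covariance $\mathbf Q=(\mathbf X'\mathbf C^{-1}\mathbf X)^{-1}$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_m$. The test statistic and the effective dimension are
$$a=\hat{\boldsymbol\beta}_{\rm LS}'\mathbf Q^{-1}\hat{\boldsymbol\beta}_{\rm LS},\qquad d=\operatorname{tr}(\mathbf Q)/\sigma_1\le m .$$

Let $c^*(\mathbf Q)$ be the supremum of those $c$ for which some estimator vanishes on $\{a\le c\}$ and has MSE at most $\operatorname{tr}(\mathbf Q)$ for every $\boldsymbol\beta$.

After whitening and rotating, $\hat{\boldsymbol\beta}_{\rm LS}$ becomes $\mathbf v\sim\mathcal N(\boldsymbol\theta,\mathbf I_m)$, with $a=\|\mathbf v\|^2$. In units of $\sigma_1$, the loss of an estimate $\mathbf T$ of $\boldsymbol\theta$ is $(\mathbf T-\boldsymbol\theta)'\Sigma(\mathbf T-\boldsymbol\theta)$, where $\Sigma=\operatorname{diag}(\sigma_i/\sigma_1)$. LS has risk $d$. The *gain* of an estimator is $d$ minus its risk.

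Put $\lambda=\|\boldsymbol\theta\|^2$. For $j=0,2,4$, let $U_j\sim\chi^2_{m+j,\lambda}$, $E_jh=E\{h(U_j)\}$ and $P_j=P(U_j>c)$. Risks are computed with the following identities.

**Lemma 1** (Judge and Bock, 1978, pp. 321–322). *For bounded $h$ and non-negative diagonal $\mathbf A$,*
$$E\{h(a)\mathbf v\}=\boldsymbol\theta E_2h,\qquad E\{h(a)\mathbf v'\mathbf A\mathbf v\}=\operatorname{tr}(\mathbf A)E_2h+\boldsymbol\theta'\mathbf A\boldsymbol\theta\,E_4h .$$

Our results are expressed through
$$s=\sqrt{2m+4d},\quad \eta=\frac sd,\quad w=\sqrt{\log\frac1{8\pi\eta^2}},\quad M=\frac{\bar\Phi(w)}{\phi(w)},\quad g=\frac{4m+12d}{3s^2},\tag{2}$$
and
$$\bar c=m+d+s(w+M)+g(w^2-1)+1+2wM+\frac{3s^2}{2d}M^2,\qquad r=s\eta^{7/5}.\tag{3}$$
Here $\bar c$ will be the critical threshold and $r$ the margin of error. If $m=O(d)$, then $r=O(m^{-1/5})$.

All limits are taken as $\eta\to0$, which is equivalent to $d/\sqrt m\to\infty$. They are uniform in every quantity not declared fixed. We write $\tilde O(x)$ for a term bounded in absolute value by $Kw^Kx$, for some constant $K$. Thus $\tilde O(s\eta^{3/2})=o(r)$. We will repeatedly use
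$$\phi(w)=2\eta,\qquad s\eta=d\eta^2\ge6,\qquad M<1/w,\qquad 1-wM\sim w^{-2}.\tag{4}$$

## 3. The iterative MSE estimator with a free threshold

The IMMSE multiplies LS by the limit of the recursion $\alpha_{i+1}=a\alpha_i^2/(1+a\alpha_i^2)$, started at $\alpha_0=1$. This limit is $0$ for $a<4$ and $\frac12(1+\sqrt{1-4/a})$ for $a>4$ (Eldar and Chernoi, 2008, Theorem 1).

To move the threshold to $c$, we replace $a$ in the recursion by $4\max\{0,1+(a-c)/b\}$, where $b>0$ is a scale. Outside the null event $a=c$, the result is $\zeta(a)\hat{\boldsymbol\beta}_{\rm LS}$, with
$$\zeta(a)=\begin{cases}0,&a\le c,\\ \frac12+\rho\big((a-c)/b\big),&a>c,\end{cases}\tag{5}$$
and $\rho$ equal to the first of the two profiles
$$\rho_{\rm I}(x)=\frac12\sqrt{\frac x{1+x}},\qquad \rho_{\rm S}(x)=\frac x{1+2x}.\tag{6}$$
For $b=c$, this is the IMMSE with 4 replaced by $c$. The second profile is included for comparison. For $b=2c$ it gives the factor $1-c/(2a)$, which is a James–Stein pre-test estimator of Sclove et al. (1972). We set $\iota=1$ for $\rho_{\rm I}$ and $\iota=0$ for $\rho_{\rm S}$.

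By Lemma 1, the risk of (5) is
$$dE_2\zeta^2+\xi\,\boldsymbol\theta'\Sigma\boldsymbol\theta,\qquad \xi=1-2E_2\zeta+E_4\zeta^2.\tag{7}$$
Since $\zeta$ is non-negative and non-decreasing, $\xi\ge E_2(1-\zeta)^2\ge0$. The smallest gain over $\|\boldsymbol\theta\|^2=\lambda$ is therefore attained when $\boldsymbol\theta'\Sigma\boldsymbol\theta=\lambda$, and equals
$$\Delta(\lambda)=d-\lambda+2\lambda E_2\zeta-dE_2\zeta^2-\lambda E_4\zeta^2.\tag{8}$$

To describe $\Delta$, write
$$c=m+d+sz,\qquad\lambda=d+st,\qquad u=z-t,\qquad\Psi(u)=\bar\Phi(u)/\phi(w),\tag{9}$$
and define
$$N(t,u)=\frac{3s^2}{2d}\,t\,\Psi(u)+\frac{\phi(u)}{\phi(w)}\{1+2tu+g(u^2-1)\}-\iota\,\frac{s^2}b\,\frac{\phi(u)-u\bar\Phi(u)}{\phi(w)}.\tag{10}$$
For $t,u=O(w)$, the function $N$ and its first partial derivatives are $\tilde O(s\eta)\Psi(u)$, provided $b\ge d$. This follows from (4) and the inequality $\phi(u)\le(1+|u|)\bar\Phi(u)$.

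**Proposition 1.** *Fix $b_0<8$. Let $d\le b\le b_0d$ and $0\le z\le2w$, and let $\eta$ be sufficiently small. The following hold for both profiles in (6).*

(i) *If $|t|\le6w$, then*
$$\Delta(\lambda)=s\{\Psi(u)-t\}+N(t,u)+\tilde O(s\eta^{3/2})\Psi(u).\tag{11}$$
*In particular, $\Delta(\lambda)=s\{(1+o(1))\Psi(u)-t\}$. This part also holds for $\rho=0$, with $\iota=0$.*

(ii) *If $t\le-6w$, then $\Delta(\lambda)\ge s$. If $t\ge6w$, then $\Delta(\lambda)\ge K_0d^2/\lambda$, where $K_0>0$ depends only on $b_0$.*

**Proof.** See Appendix A.

The proposition reduces the question of domination to a minimization in one variable.

**Theorem 1.** *Fix $b_0<8$, and consider any model (1) with $\eta$ sufficiently small. Let $d\le b\le b_0d$, let $\rho$ be either profile in (6), and put*
$$c_0=\bar c-\iota\,\frac{s^2}b(1-wM).$$
*If $m+d\le c\le c_0-r$, the estimator (5) has smaller MSE than LS for every $\boldsymbol\beta$. If $c\ge c_0+r$, it has larger MSE than LS for some $\boldsymbol\beta$. In particular, $c^*(\mathbf Q)\ge\bar c-r$.*

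**Proof.** By (3) and (10),
$$c_0=m+d+s(w+M)+N(M,w).$$

Let $m+d\le c\le c_0-r$, so that $0\le z\le w+2/w$. Proposition 1 gives $\Delta>0$ if $t\le0$, if $t\ge6w$, or if $\Psi(u)\ge8w$. We may therefore assume that $0<t<6w$ and $\Psi(u)<8w$. Since $\Psi(1)=\bar\Phi(1)/(2\eta)>8w$, it follows that $1\le u\le w+2/w$.

The function $u+\Psi(u)$ is stationary at $w$. Its second derivative $u\phi(u)/\phi(w)$ is at least 2 on $[1,w+2/w]$ when $w$ is large. Hence
$$u+\Psi(u)\ge w+M+(u-w)^2 .$$
On the segment joining $(M,w)$ to $(t,u)$ we have $\Psi\le8w$, so
$$N(t,u)-N(M,w)=\tilde O(s\eta)\,(|u-w|+|t-M|).$$
Moreover, $|t-M|\le|u-w|+|c-c_0|/s+\tilde O(\eta)$. Substituting in (11) and completing the square gives
$$\begin{aligned}\Delta&\ge(1-o(1))(c_0-c)+s(u-w)^2-\tilde O(s\eta)|u-w|-o(r)\\&\ge(1-o(1))(c_0-c)-o(r)>0 .\end{aligned}$$

For the converse, let $0\le z\le2w$ and choose $\lambda$ so that $u=w$. The same estimates give
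$$\Delta=(1+o(1))(c_0-c)+o(r),\tag{12}$$
which is negative for $c\ge c_0+r$. Thresholds with $z>2w$ are excluded for every estimator by Theorem 2(ii) below, whose proof does not use the present theorem.

The last assertion follows by taking $\rho=\rho_{\rm S}$ and $b=2d$. □

## 4. Limits on LS domination

We now allow the estimator to be arbitrary on $\{a>c\}$. Let $k\le d$ be the multiplicity of $\sigma_1$. Split vectors into their first $k$ and last $m-k$ coordinates, as in $\mathbf v=(\mathbf v_1,\mathbf v_2)$, and put $a_1=\|\mathbf v_1\|^2$.

We use the prior under which $\boldsymbol\theta_2=\mathbf 0$ and $\boldsymbol\theta_1$ is uniform on the sphere of radius $\sqrt\lambda$. Comparison with the best rule on a sphere is a standard device in Stein estimation; see Beran (1996). Here we need it on the rare event that the test rejects.

**Lemma 2.** *Under this prior, $E\{\boldsymbol\theta_1\mid\mathbf y\}=\psi\mathbf v_1$ for a scalar $\psi=\psi(a_1)$ with $a_1\psi^2\le\lambda$. Every estimator $\mathbf T$ that vanishes on $\{a\le c\}$ satisfies*
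$$E\|\mathbf T_1-\boldsymbol\theta_1\|^2=B+E\{\|\mathbf T_1-\psi\mathbf v_1\|^2;a>c\},\qquad B=\lambda-E\{a_1\psi^2;a>c\}.\tag{13}$$
*Its maximum risk is therefore at least $B$. If $k/d$ is bounded away from zero and $|t|\le6w$, then outside an event of probability at most $\eta^6$,*
$$a_1=(d+k)(1+\tilde O(\eta)),\qquad\psi=\frac d{d+k}+\tilde O(\eta).\tag{14}$$

**Proof.** The form of the posterior mean follows from sufficiency and rotational symmetry. Its squared norm is at most $\lambda$ by Jensen's inequality. The orthogonality of conditional expectation gives
$$E\|\mathbf T_1-\boldsymbol\theta_1\|^2=\lambda-E\{a_1\psi^2\}+E\|\mathbf T_1-\psi\mathbf v_1\|^2,$$
and splitting at $a=c$ yields (13).

By Lemma 1 in dimension $k$, every bounded $h$ satisfies
$$E\{h(a_1)a_1\psi\}=E\{h(a_1)\boldsymbol\theta_1'\mathbf v_1\}=\lambda\int hf_{k+2,\lambda}.$$
Therefore
$$\psi=\frac\lambda{a_1}\,\frac{f_{k+2,\lambda}(a_1)}{f_{k,\lambda}(a_1)} .$$
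By Lemma 3 of Appendix B, $a_1=k+\lambda+O(w\sqrt d)$ outside an event of probability at most $\eta^6$. For these values, Lemma 4 shows that the ratio of densities is $1+\tilde O(d^{-1/2})$. Since $d^{-1/2}\le\eta$, this proves (14). □

**Theorem 2.** *Let $\eta$ be sufficiently small.*

(i) *If $k\ge d-1$, then $|c^*(\mathbf Q)-\bar c|\le r$.*

(ii) *For every $\mathbf Q$, $c^*(\mathbf Q)\le\bar c+(\log2+o(1))\,s/w$.*

**Proof.** (i) By Theorem 1, it remains to exclude $c=\bar c+r$. This also excludes every larger threshold. Choose $\lambda$ so that $u=w$. Then $P_0$ and $P_2$ are $O(\eta)$, by (B.3).

Consider the estimator (5) with $\rho=0$, which equals $\mathbf v/2$ after rejection. By (12), its gain on the support of the prior is $\Delta=-(1+o(1))r$. Computing its risk from (13) on the first block and Lemma 1 on the second, we obtain
$$d-\Delta=B+E\{a_1(\psi-\tfrac12)^2;a>c\}+\tfrac14(d-k)P_2 .$$

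The last term is $O(\eta)$. Where (14) holds, $a_1(\psi-\frac12)^2=\tilde O(d\eta^2)$, so this event contributes $\tilde O(d\eta^3)$ to the expectation. On its complement we use $a_1(\psi-\frac12)^2\le2\lambda+a_1/2$ and the Cauchy–Schwarz inequality, which give $O(d\eta^3)$. All of these terms are $o(r)$. Hence
$$B=d+(1+o(1))r>d,$$
and Lemma 2 completes the proof.

(ii) For fixed $\mu\ge1$, put $w_\mu=\sqrt{w^2+2\log\mu}$. The function $u+\mu\Psi(u)$ is convex for $u\ge0$ and stationary at $w_\mu$. Define
$$z_\mu=\min_{u\ge0}\{u+\mu\Psi(u)\}=w_\mu+\frac{\bar\Phi(w_\mu)}{\phi(w_\mu)},\qquad c_\mu=m+d+sz_\mu.\tag{15}$$
Since $w_\mu-w=(\log\mu+o(1))/w$, equations (3) and (4) give
$$c_\mu=\bar c+(\log\mu+o(1))\,s/w.\tag{16}$$

Take $c=c_\mu$ and $u=w_\mu$, so that $t=\mu\Psi(u)$. Place $\boldsymbol\theta$ on the first coordinate axis. An estimator that vanishes on $\{a\le c\}$ has risk at least $\lambda(1-P_0)$. By (B.3), its gain is at most
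$$-st+\lambda P_0=s\Psi(u)(2-\mu+o(1)).$$
This is negative for every fixed $\mu>2$, and (16) gives the result. □

Models with $k\ge d-1$ exist for every pair $(m,d)$ under consideration. If $d=m$, take $\mathbf Q=\mathbf I$. Otherwise take $k=\lceil d\rceil-1$ unit eigenvalues, and let the others equal $(d-k)/(m-k)$. Thus, up to $r$, the number $\bar c$ is the largest threshold that can be guaranteed from $m$ and $d$ alone.

The next theorem shows that the remaining interval, of length about $(\log2)s/w$, reflects a real dependence on the spectrum.

**Theorem 3.** *Fix $\gamma>0$. Consider a sequence of models with $\eta\to0$, $k/d\to\kappa\in[0,1]$, and $\sigma_i\le(1-\gamma)\sigma_1$ for $i>k$. Then*
$$c^*(\mathbf Q)=\bar c+\frac sw\Big(\log\frac2{1+\kappa}+o(1)\Big).$$

**Proof.** See Appendix A.

## 5. Examples

We begin with white noise, where $d=k=m$ and $s=\sqrt{6m}$.

**Corollary 1.** *Let $\mathbf X=\mathbf C=\mathbf I$, $w=\sqrt{\log(m/(48\pi))}$ and $M=\bar\Phi(w)/\phi(w)$. As $m\to\infty$,*
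$$c^*(\mathbf I)=2m+\sqrt{6m}\,(w+M)+\frac{8w^2+1}9+2wM+9M^2+O(m^{-1/5}).$$
*Consider the estimators that vanish for $a\le c$ and otherwise equal, respectively,*
$$\tfrac12\big(1+\sqrt{1-c/a}\big)\mathbf y\qquad\text{and}\qquad\big(1-c/(2a)\big)\mathbf y .$$
*Let $c_{\rm I}$ and $c_{\rm S}$ be the suprema of the thresholds for which they dominate LS. Then*
$$c^*(\mathbf I)-c_{\rm I}=\frac{3+o(1)}{\log m},\qquad c^*(\mathbf I)-c_{\rm S}=O(m^{-1/5}).$$

**Proof.** The first formula is Theorem 2(i), and it excludes $c>3m$. For $2m\le c\le3m$, apply Theorem 1 with $b=c$ and $b=2c$, respectively. Near the critical threshold, $s^2/c\to3$ and $1-wM\sim1/\log m$. □

Eldar and Chernoi give an example in which the James–Stein pre-test estimator fails to dominate LS when its threshold exceeds its shrinkage constant. The corollary shows that in high dimension it can dominate with a threshold twice that constant.

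Both estimators in the corollary are discontinuous. The term of order $\sqrt{m\log m}$ cannot be obtained by estimators with bounded Lipschitz constants.

**Proposition 2.** *Let $\mathbf X=\mathbf C=\mathbf I$ and $L\ge1$. If an $L$-Lipschitz estimator vanishes on $\{a\le c\}$ and has MSE at most $m$ everywhere, then*
$$\sqrt c\le\sqrt{2m+\sqrt m}+\sqrt{\log(4\pi L^2)} .$$

**Proof.** Take $\lambda=m+\sqrt m\le2m$. From $m\ge\lambda-2\sqrt\lambda\,E\|\mathbf T\|$ we get $E\|\mathbf T\|\ge1/\sqrt8$.

Put $h=\sqrt c-\sqrt{m+\lambda}$, which we may assume is positive. We have $\|\mathbf T\|\le L\max\{0,\|\mathbf y\|-\sqrt c\}$ and $E\|\mathbf y\|\le\sqrt{m+\lambda}$. Gaussian concentration therefore gives
$$E\|\mathbf T\|\le L\int_h^\infty e^{-x^2/2}\,dx\le L\sqrt{\pi/2}\,e^{-h^2/2}.$$
Comparing the two bounds yields $h^2\le\log(4\pi L^2)$. □

For an unequal spectrum, the improvement over the classical threshold is already of first order. Suppose that $d/\sqrt m\to\infty$ and $d\le m/3$. When $\boldsymbol\beta=\mathbf 0$, a test with threshold 4 or $2(d-2)$ accepts with probability tending to zero. The IMMSE with $b=2d$ and $c=c_0-r$ accepts with probability tending to one, and it still dominates LS. For these pairs $(m,d)$, every $\kappa\in[0,1]$ in Theorem 3 occurs: take $k<d$ unit eigenvalues and let the others equal $(d-k)/(m-k)\le1/3$. Hence the constant $\log2$ in Theorem 2 is sharp.

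## 6. Conclusion

For $d/\sqrt m\to\infty$, we found the largest chi-square threshold that is compatible with dominating LS. In the white-noise model the answer is exact up to a vanishing error. There, once the threshold of the IMMSE is tuned, no change in the form of the estimator can raise it by more than $(3+o(1))/\log m$.

The expansions give no numerical guarantee in small dimensions; for white noise, $w$ is defined only when $m>48\pi$. They also concern the largest permissible threshold, which need not be the one with the lowest MSE at a given $\boldsymbol\beta$. Small dimensions and unknown noise variance are natural subjects for further work.

## Appendix A.

**Proof of Proposition 1.** (i) Regard $\rho$ as a function of $a$ that vanishes for $a\le c$. Substituting (5) in (8) gives
$$\Delta=\Delta_0+(\lambda-d)E_2\rho-\lambda(E_4\rho-E_2\rho)-dE_2\rho^2-\lambda E_4\rho^2,\tag{A.1}$$
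where
$$\Delta_0=-st+\Big(\frac d2+\frac{3st}4\Big)P_2-\frac\lambda4(P_4-P_2).$$
By (B.3) and (4),
$$\Delta_0=-st+\Big(\frac d2+\frac{3st}4\Big)\bar\Phi(u)+\frac{d\,\phi(u)}{2s}\{1+2tu+g(u^2-1)\}+\tilde O(d\eta^2)\bar\Phi(u).$$

For the other terms, write $a=m+\lambda+sx$. As shown in Appendix B, the range $x>13w$ has probability at most $\eta^4\bar\Phi(u)$, and it can be discarded because $\rho$ is bounded. For $u<x\le13w$,
$$\rho=\tilde O(\eta^{1/2}),\qquad\rho^2=\iota\,\frac{s(x-u)}{4b}+\tilde O(\eta^2).$$
On this range both densities in (B.2) are $\phi(x)(1+\tilde O(\eta))$. Also, $\lambda-d=\tilde O(d\eta)$. The two terms of (A.1) that are linear in $\rho$ are therefore $\tilde O(d\eta^{3/2})\bar\Phi(u)$, while
$$dE_2\rho^2+\lambda E_4\rho^2=\iota\,\frac{ds}{2b}\{\phi(u)-u\bar\Phi(u)\}+\tilde O(d\eta^2)\bar\Phi(u).$$
Since $d/2=s/\phi(w)$, these estimates add up to (11).

(ii) If $t\le-6w$, then (B.1) gives $P_j\le2\eta^3$. By (8),
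$$\Delta\ge d-\lambda-dP_2-\lambda P_4\ge6sw-4d\eta^3\ge s .$$

Now let $t\ge6w$, and put $q=\lambda/d$ and $\delta=1-\zeta$. Then (8) reads
$$\Delta=2dE_2\delta-dE_2\delta^2-\lambda E_4\delta^2-2\lambda(E_2\delta-E_4\delta).\tag{A.2}$$
For $a>c$ we have $\delta(a)=D((a-c)/b)$, where $D(x)$ is $1/\{2(1+x)+2\sqrt{x(1+x)}\}$ for $\rho_{\rm I}$ and $1/(2+4x)$ for $\rho_{\rm S}$. In both cases,
$$\frac1{4(1+x)}\le D(x)\le\frac1{2+4x},\qquad|D'(x)|\le\frac1{4x^2}.\tag{A.3}$$
Furthermore, $(1+x)D(x)$ is continuous, positive and tends to $1/4$. Thus $\log D(x)$ is a uniformly continuous function of $\log(1+x)$ for $x\ge0$.

Put $x_0=(m+\lambda-c)/b$ and $\delta_0=D(x_0)$. Our assumptions on $b$ and $z$ give
$$\frac\lambda{2b}\le1+x_0\le q,\qquad\text{and hence}\qquad\delta_0\ge\frac1{4q}.$$

Let $J$ be the interval $|a-m-\lambda|<\omega$ from (B.1). It lies above $c$. Indeed, $m+\lambda-c\ge4sw>\omega$ when $q\le2$, and $m+\lambda-c\ge\lambda/3>\omega$ when $q\ge2$. Since $\omega=o(\lambda)$, uniform continuity gives $\delta=\delta_0(1+o(1))$ on $J$. The probability outside $J$ is at most $2(\eta/q)^3=o(\delta_0^2)$. Consequently,
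$$E_j\delta=\delta_0(1+o(1)),\qquad E_j\delta^2=\delta_0^2(1+o(1)).$$

For $q\le2$, this already shows that the last term of (A.2) is $o(d\delta_0)$. For $q\ge2$, couple the variables by $U_4=U_2+W$, with $W\sim\chi^2_{2,0}$ independent of $U_2$. On $J$ we have $(a-c)/b\ge q/32$, so $|\delta'|\le256/(dq^2)$ by (A.3). Hence
$$0\le\lambda(E_2\delta-E_4\delta)\le512/q+4\lambda(\eta/q)^3=o(d\delta_0).$$

Finally, $d+\lambda=2d+bx_0+sz$, so (A.3) gives
$$(d+\lambda)\delta_0\le d\max\{1,b_0/4\}+o(d).$$
Substituting in (A.2), we obtain
$$\Delta\ge d\delta_0\big(2-\max\{1,b_0/4\}-o(1)\big).$$
Since $b_0<8$ and $\delta_0\ge d/(4\lambda)$, the claim follows. □

**Proof of Theorem 3.** Put $\nu=2/(1+\kappa)$. By (16), it is enough to compare $c^*$ with the thresholds $c_\mu$ for fixed $\mu$ on either side of $\nu$.

We first bound $c^*$ from above. The case $\kappa=0$ is Theorem 2(ii). For $\kappa>0$, fix $\mu>\nu$ and take $c=c_\mu$ and $u=w_\mu$, so that $t=\mu\Psi(u)\sim1/w$. By Lemma 2, $a_1\psi^2=(\nu/2+o(1))d$ outside an event of probability at most $\eta^6$, and $a_1\psi^2\le\lambda$ always. By (B.3),
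$$d-B\le-st+(\nu/2+o(1))dP_0+\lambda\eta^6=s\Psi(u)(\nu-\mu+o(1))<0 .$$
Thus $c^*\le c_\mu$.

We next bound $c^*$ from below. The case $\kappa=1$ follows from Theorem 1. For $\kappa<1$, fix $1\le\mu<\mu_1<\nu$ and let $c=c_\mu$. Let $\mathbf T$ be the estimator (5) with $\rho=\rho_{\rm I}$ and $b=2d$. Put $H=d\sqrt\eta$, so that $sw=o(H)$ and $H=o(d)$, and define
$$\mathcal A=\{c<a\le c+H,\ |a_1-k-d|\le H\}.$$
Let $\tilde{\mathbf T}$ equal $\big(\frac d{d+k}\mathbf v_1,\mathbf 0\big)$ on $\mathcal A$ and $\mathbf T$ elsewhere. It vanishes for $a\le c$, and its loss on $\mathcal A$ is $O(d+\lambda)$. We show that its gain is everywhere positive.

If $q=\lambda/d\ge2$, then $P(\mathcal A)\le2(\eta/q)^3$ by (B.1). The modification costs $O(d\eta^3/q^2)$, which is less than the gain $K_0d/q$ guaranteed by Proposition 1.

Now let $\lambda\le2d$ and write $\boldsymbol\epsilon=\mathbf v-\boldsymbol\theta$. Let $\mathcal G$ be the event that each of
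$$a-m-\lambda,\qquad\|\boldsymbol\epsilon_1\|^2-k,\qquad\boldsymbol\epsilon'\Sigma\boldsymbol\epsilon-d,\qquad\boldsymbol\theta_1'\boldsymbol\epsilon_1,\qquad\boldsymbol\theta'\Sigma\boldsymbol\epsilon$$
is at most $H/10$ in absolute value. These are centered Gaussian polynomials of degree at most two, with variance $O(s^2)$. The sixth moment of such a polynomial is at most a constant times the cube of its variance (Janson, 1997, Theorem 5.10). Markov's inequality gives $P(\mathcal G^c)=O(\eta^3)$.

On $\mathcal A\cap\mathcal G$, both $\lambda$ and $\|\boldsymbol\theta_1\|^2$ must equal $d+o(d)$, and $\zeta=\frac12+o(1)$. The losses of $\mathbf T$ and $\tilde{\mathbf T}$ there are $d/2+o(d)$ and $dk/(d+k)+o(d)$, respectively. Therefore
$$\operatorname{gain}(\tilde{\mathbf T})\ge\operatorname{gain}(\mathbf T)+(\nu-1+o(1))\frac d2P(\mathcal A\cap\mathcal G)-O(s\eta^2).\tag{A.4}$$
The right-hand side is positive whenever $\operatorname{gain}(\mathbf T)\ge s$. By Proposition 1, this covers $|t|\ge6w$ and $\Psi(u)\ge8w$.

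In the remaining range, $u\ge1$ and $P_2=o(1)$, so $\xi\ge1/2$ in (7). Thus
$$\operatorname{gain}(\mathbf T)=\Delta+\xi(\lambda-\boldsymbol\theta'\Sigma\boldsymbol\theta)\ge-6sw+\frac\gamma2\|\boldsymbol\theta_2\|^2 .$$
This exceeds $s$ if $\|\boldsymbol\theta_2\|^2\ge H/10$.

Otherwise, on $\mathcal G$ we have $a\le c+6sw+H/10$ and $|a_1-k-d|\le6sw+4H/10$. Hence $\{a>c\}\cap\mathcal G\subset\mathcal A$. Combining (A.4), (11), (B.3) and (15) gives
$$\operatorname{gain}(\tilde{\mathbf T})\ge s\{(\nu+o(1))\Psi(u)+u-z_\mu\}-O(s\eta^2)\ge s(z_{\mu_1}-z_\mu)-O(s\eta^2).$$
This is positive, because $z_{\mu_1}-z_\mu\sim\log(\mu_1/\mu)/w$. Thus $c^*\ge c_\mu$. □

## Appendix B. Non-central chi-square estimates

This appendix collects the tail bounds and expansions used above.

**Lemma 3** (Birgé, 2001, Lemma 8.1). *If $U\sim\chi^2_{p,\lambda}$ and $y>0$, then*
$$P\big(|U-p-\lambda|\ge2\sqrt{(p+2\lambda)y}+2y\big)\le2e^{-y}.$$

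Put $q=\max\{1,\lambda/d\}$, $y=3\log(q/\eta)$ and $\omega=2s\sqrt{qy}+2y+4$. Since $m+4+2\lambda\le qs^2$, the lemma gives
$$P(|U_j-m-\lambda|\ge\omega)\le2(\eta/q)^3,\qquad j=0,2,4.\tag{B.1}$$
Here $\omega=o(qd)$ uniformly in $q$. For small $\eta$, we also have $\omega<4sw$ whenever $q\le2$.

The next lemma is a form of the saddlepoint approximation of Daniels (1954). We include a proof to establish the required uniformity.

**Lemma 4.** *Fix $A\ge1$. Let $p\ge d/A$, $0\le\lambda\le Ap$ and $|x|\le Aw$. Put $\tau^2=2p+4\lambda$ and $S=(8p+24\lambda)/\tau^3$. Then*
$$\tau f_{p,\lambda}(p+\lambda+\tau x)=\phi(x)\Big\{1+\frac S6(x^3-3x)+\tilde O(1/p)\Big\}.$$

**Proof.** The cumulant generating function is
$$\Lambda(h)=-\frac p2\log(1-2h)+\frac{\lambda h}{1-2h}.$$
Its first four derivatives are $O(p)$ on the complex disc $|h|\le1/4$, and $\Lambda''$ is of exact order $p$ at real points of that disc. For $y=p+\lambda+\tau x$, the equation $\Lambda'(h)=y$ therefore has a real root $h=x/\tau+\tilde O(1/p)$. Fourier inversion of the tilted law gives
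$$f_{p,\lambda}(y)=\frac{e^{\Lambda(h)-hy}}{2\pi}\int_{-\infty}^\infty e^{\Lambda(h+i\alpha)-\Lambda(h)-i\alpha y}\,d\alpha .$$

The integrand has modulus at most $(1+\alpha^2)^{-p/4}$, so the range $|\alpha|>p^{-2/5}$ contributes $O(p^{-2})$ to the integral. On the remaining range, the integrand is
$$e^{-\Lambda''(h)\alpha^2/2}\{1-i\Lambda'''(h)\alpha^3/6+O(p\alpha^4+p^2\alpha^6)\}.$$
The odd term integrates to zero, which leaves
$$f_{p,\lambda}(y)=\frac{e^{\Lambda(h)-hy}}{\sqrt{2\pi\Lambda''(h)}}\,(1+O(1/p)).$$
The result now follows from the Taylor expansions
$$\Lambda(h)-hy=-\frac{x^2}2+\frac{Sx^3}6+\tilde O(1/p),\qquad\Lambda''(h)=\tau^2\{1+Sx+\tilde O(1/p)\}.\qquad\square$$

We apply the lemma with $p=m+j$ and $\lambda=d+st$, where $|t|\le6w$. Then $\tau=s+2t+\tilde O(1/s)$ and $S/6=g/s+\tilde O(s^{-2})$. After a change of variable, the density of $(U_j-m-\lambda)/s$ on $|x|\le13w$ is
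$$\phi(x)\Big\{1+\frac{jx+2t(x^2-1)+g(x^3-3x)}s+\tilde O(s^{-2})\Big\}.\tag{B.2}$$

If $0\le z\le2w$, then $|u|\le8w$. Lemma 3 with $y=40w^2$ bounds the probability of $|x|>13w$ by $2e^{-40w^2}\le\eta^4\bar\Phi(u)$. The integrals of the explicit terms of (B.2) over that range are also $O(\eta^4)\bar\Phi(u)$. Integrating (B.2) from $u$ therefore gives
$$P_j=\bar\Phi(u)\{1+\tilde O(\eta^2)\}+\frac{\phi(u)}s\{j+2tu+g(u^2-1)\}.\tag{B.3}$$
In particular, $dP_j=2s\Psi(u)(1+o(1))$.
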